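# Online Robust Planning under Average Model Error: A Nested-Rollout Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Sparse Sampling plans online with an inaccurate simulator, given a bound on the total variation error at every state-action pair. A simulator fitted to logged trajectories comes with a different guarantee: its error is at most $\rho$ *on average* under the logging policy, and the location of the errors is unknown. We ask what it costs to plan optimally against all models consistent with this guarantee. The uncertainty set is not rectangular, so the robust Bellman equation does not apply. We introduce *Robust Nested Rollouts* (RNR), which attains the optimal robust value to any fixed accuracy on arbitrary state spaces. Its number of simulator calls is polynomial in the horizon, of degree $O(\log(1/\rho)/\log\log(1/\rho))$. We prove that every planner needs a degree of this order. We also show that restricting the adversary to Markov models makes the problem exponentially hard.

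## 1 Introduction

An online planner chooses each action by simulating the future of the current state, so its cost need not depend on the number of states (Kearns, Mansour, and Ng 2002). Simulators are often learned, however, and a planner that trusts one will exploit its errors. Robust Sparse Sampling (RSS), due to Shazman et al. (2025), guards against this. Given a total variation (TV) error bound at every state-action pair, it approximates the optimal robust policy at a cost exponential in the horizon.

In the experiments of that paper, errors are confined to hazard zones that represent regions with little data, and RSS is told where these zones are. In a large state space, data rarely provides such a map. Fitting a model to logged trajectories controls its average error along them, without locating the errors. This suggests a question:

> *If we know only that the simulator is accurate on average under the policy that collected the data, what does optimal robust planning cost?*

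The adversary now places the hazard zones itself, under one budget shared by the whole tree. Coupled constraints usually make robust planning harder. We show that this one removes the exponential dependence on the horizon, and we determine the degree of the polynomial that replaces it.

### 1.1 Contributions

- **Algorithm and guarantee.** RNR solves the unregularized max–min problem at the given radius $\rho$. At fixed accuracy, its cost is independent of the state space and polynomial in the horizon (Theorem 1). To our knowledge, this is the first such guarantee for a non-rectangular set of transition models.
- **Optimal degree.** The degree $\log(1/\rho)/\log\log(1/\rho)$ is optimal up to a constant factor (Theorem 2). The main new step in attaining it is a construction of a policy that covers a near-optimal robust policy (Lemma 6).
- **The role of history.** Our guarantee holds against history-dependent errors, and hence against Markov errors. Attaining the optimum against Markov errors *alone* takes exponentially many calls (Theorem 3).

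### 1.2 Related Work

RSS and the robust tree searches of Dam et al. (2025) and Massas and Indelman (2026) use local robust backups. Non-rectangular problems are NP-hard in general (Wiesemann, Kuhn, and Rustem 2013), although some tabular cases are tractable (Mannor, Mebel, and Xu 2012; Goyal and Grand-Clément 2023). Sets defined by average error on the data appear in pessimistic offline learning (Uehara and Sun 2022), where the guarantees are statistical.

For nominal planning, Grill et al. (2019), Beck et al. (2023) and Belomestny (2026) obtain costs polynomial in the inverse accuracy at a fixed discount. Lev-Yehudi and Indelman (2026) obtain polynomial dependence on the horizon under overlap conditions on transition densities.

The closest techniques concern decisions under exogenous noise. We use the optimal stopping expansion of Goldberg and Chen (2018). As in Zhang and Jaillet (2025) and Cetin, Chen, and Goldberg (2025), we evaluate a global iteration only at the histories where it is needed. Other borrowed tools are credited where they appear.

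## 2 Preliminaries

### 2.1 Robust MDP with Average Error

The state space $\mathcal S$ is standard Borel, there are $A<\infty$ actions, and the initial state is $s_0$. A history is $h_t=(s_0,a_0,\dots,s_t)$. The return is
$$R=\sum_{t=1}^H w_t\,r(s_t),\qquad r\in[0,1],\quad w_t\ge0,\quad \sum_t w_t\le1 .$$
This includes terminal rewards and normalized, truncated discounted returns. As in RSS, a fail state $s_f$ has zero reward and is absorbing in every model.

The planner can sample from a nominal kernel $P^o$. It knows $r$, $w$, a radius $\rho\in(0,1]$, and a logging policy $\mu$ with $\mu(a\mid h)\ge q>0$. Policies and true models may depend on the history. Define
$$\mathcal P_\rho=\Big\{P:\ \mathbb E_{\mu,P}\sum_{t<H}\mathrm{TV}\big(P_{h_t,a_t},P^o_{s_t,a_t}\big)\le\rho\Big\},$$
$$V^\pi=\inf_{P\in\mathcal P_\rho}\mathbb E_{\pi,P}R,\qquad V^*=\sup_\pi V^\pi. \tag{1}$$
The smallest rectangular set containing $\mathcal P_\rho$ is of little use: it leaves unconstrained every pair $(h,a)$ whose logging probability is below $\rho$.

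### 2.2 Robust Value Dual Form

From now on, $\mathbb E_\pi$ and $\mathbb P_\pi$ refer to $P^o$. For a policy $\pi$ and a function $F$ on histories, let
$$W_\pi(h_t)=\prod_{u<t}\frac{\pi(a_u\mid h_u)}{\mu(a_u\mid h_u)},\qquad \langle F\rangle=\mathbb E_\mu\sum_{t=1}^H w_t\,r(s_t)F(h_t).$$
For any set $B$ of histories, $\langle W_\pi\mathbf 1_B\rangle\le\max_t\mathbb P_\pi(h_t\in B)$.

A *survival process* is a function $Y$ with $1=Y(h_0)\ge Y(h_1)\ge\dots\ge Y(h_H)\ge0$ on every trajectory. Its cost is $\kappa(Y)=\mathbb E_\mu[1-Y(h_H)]$. Lemma 1 shows that
$$V^\pi=\inf_{\kappa(Y)\le\rho}\langle W_\pi Y\rangle=\max_{\eta\ge0}\,\{L_\eta(\pi)-\rho\eta\},\qquad L_\eta(\pi)=\inf_Y\{\langle W_\pi Y\rangle+\eta\kappa(Y)\}. \tag{2}$$
RSS has one dual variable at each node. Here a single $\eta$ serves the whole tree.

### 2.3 Nested Rollouts

We organize sampling as rollouts within rollouts, as in nested Monte Carlo search (Cazenave 2009).

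A *level* consists of a policy $\pi$ and functions $X_t(h_H)\in[0,1]$ for $t<H$. Its *answer* at $(h_t,a)$ is a number in $[0,1]$ within $\zeta$ of $\mathbb E_\pi[X_t\mid h_t,a]$.

A *scheme of depth $d$* is a list of $d$ levels followed by an output policy. Each policy and function in the list is computed from the history and from the answers of earlier levels at that history and its prefixes.

### 2.4 Soft Values and Tracking

Write
$$\mathrm{KL}_h(\nu\|\pi)=\mathbb E_\nu\Big[\sum_{u\ge t}\ln\frac{\nu(a_u\mid h_u)}{\pi(a_u\mid h_u)}\,\Big|\,h_t=h\Big],\qquad \mathrm{KL}=\mathrm{KL}_{h_0}.$$
A stopping time $\tau$ splits $\mathrm{KL}$ into two nonnegative parts, $\mathrm{KL}_{<\tau}$ and $\mathrm{KL}_{\ge\tau}$.

Fix a bounded payoff $f(h_H)\ge0$. Any bounded $Q(h,a)$ defines a soft value, a policy and a residual:
$$U(h)=\ln\sum_a\mu(a\mid h)e^{Q(h,a)},\qquad U(h_H)=f(h_H),$$
$$\pi_Q=\mu\, e^{Q-U},\qquad c(h,a)=Q(h,a)-\mathbb E[U(h')\mid h,a],$$
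where $h'$ is the next history. Let $Q_f$, $U_f$ and $\sigma_f$ denote $Q$, $U$ and $\pi_Q$ for the solution of $c\equiv0$. Call $Q$ a *$G$-majorant for $f$* if $c\ge0$ and $Q\le Q_f+G$. Backward induction then gives $Q\ge Q_f$.

We also use the tracking method of Herbster and Warmuth (2001). The policy $\mathrm{Track}(\mu,\beta,\pi)$ plays a weighted average of its three arguments, starting from equal weights. After each action, it updates the weights by Bayes' rule to $p'$. It then replaces them by the minimizer of the relative entropy $\mathrm{kl}(p\|p')$ over probability vectors $p$ whose entries are all at least $e^{-\alpha}$. The parameter $\alpha$ is set below.

## 3 Robust Nested Rollouts (RNR)

Fix $\epsilon\in(0,1/13]$ and set
$$C=\frac1{\epsilon\rho},\qquad D=\ln C+\ln^2\frac1q,\qquad \alpha=\sqrt D,\qquad \zeta=\frac{\epsilon^2}{100H^2D^2},$$
$$I=\lceil1/\epsilon\rceil,\qquad K=\lceil\alpha/\epsilon\rceil,\qquad b_i=(9/\epsilon)^i\alpha,\qquad \theta_i=Ce^{-b_i}.$$

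### 3.1 Finding a Cover

The first phase builds a policy $\beta$ such that $W_\nu\le e^{D^{3/4}}W_\beta$ for some near-optimal $\nu$. It repeatedly takes large steps toward rewards at histories that it does not already visit heavily.

Start with $\beta_0=\mu$. In epoch $i=1,\dots,I$, set $f_0=0$ and $Q_0=0$. For $k=1,\dots,K$:

1. Let $\pi_k=\pi_{Q_{k-1}}$ and $\tilde\pi_k=\mathrm{Track}(\mu,\beta_{i-1},\pi_k)$.
2. Let $S_k=\{h:W_{\tilde\pi_k}(h)<(K+1)\theta_i\}$ and $g_k=\sum_tw_t\,r(s_t)\mathbf 1\{h_t\in S_k\}$.
3. Let $f_k=f_{k-1}+\alpha g_k$. Starting from $Q_{k-1}+\alpha$, iterate Lemma 3 to obtain a $30$-majorant $Q_k$ for $f_k$.

The epoch ends with the mixture policy $\beta_i$ defined by
$$W_{\beta_i}=\frac1{K+1}\Big(W_{\beta_{i-1}}+\sum_{k=1}^KW_{\tilde\pi_k}\Big). \tag{3}$$

### 3.2 Refining the Cover

The second phase takes a positive policy $\beta$ and a number $b\ge1$. For each $\eta\in\{j\epsilon/\rho:0\le j\le I\}$, start from $\pi=\beta$ and repeat the following $\lceil b/\epsilon^2\rceil$ times:

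1. Use Lemma 7 to compute a near-optimal adversary $Y$ and an estimate $\hat L$ of $L_\eta(\pi)$. Record $\pi$ with score $\hat L-\rho\eta$.
2. Let $g=\sum_tw_t\,r(s_t)Y(h_t)$, and let $m(h,a)$ be an answer for $\mathbb E_\pi[g\mid h,a]$. Replace $\pi$ by $\pi^+\propto\pi\,(1+\epsilon m)$.

The phase outputs the recorded policy with the highest score. Step 2 is the reward-weighted update of Dayan and Hinton (1997), which we analyze in the manner of Cover (1984).

### 3.3 RNR Algorithm

If
$$\alpha\ge(9/\epsilon)^{2I}, \tag{4}$$
RNR runs the first phase and then the second, with $\beta=\beta_I$ and $b=b_I$. Otherwise it runs only the second, with $\beta=\mu$ and $b=D$. Algorithm 1 executes the resulting scheme.

> **Algorithm 1: Annotate$(h_t,j)$**
>
> **Parameter:** rollout width $n$, from Lemma 9.
>
> For $i=1,\dots,j$ and each action $a$:
> 1. Simulate $n$ trajectories from $(h_t,a)$ under the policy of level $i$. At each new nonterminal history $h$, first call Annotate$(h,i-1)$.
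> 2. Store the average of level $i$'s function $X_t$ as its answer at $(h_t,a)$.

At each real history, RNR calls Annotate$(h_t,d)$, keeps the answers, and samples an action from the output policy.

## 4 Theoretical Analysis of RNR

### 4.1 Performance Guarantees

**Theorem 1.** *For every instance and every $\epsilon\in(0,1/13]$, the policy $\pi$ executed by RNR satisfies*
$$V^\pi\ge V^*-13\epsilon .$$
*RNR makes at most $(AHD/\epsilon)^{O(d)}$ simulator calls per decision, where its depth satisfies*
$$d=O\Big(\epsilon^{-6}\,\frac{D}{\ln D}\Big)$$
*and the implied constants are absolute.*

**Proof Sketch.** Some near-optimal policy has $W_\nu\le C$, because the adversary can cheaply destroy trajectories with larger likelihood ratios. The second phase alone therefore succeeds with depth of order $D$.

A step of size $\alpha$ costs only $O(\alpha/\ln\alpha)$ levels. However, it controls likelihood ratios only up to a factor $e^{O(\alpha)}$, while the robust value is sensitive to constant factors. We therefore use large steps only to find a cover.

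To see that they do, follow a near-optimal policy until it leaves the region covered by earlier epochs, and then switch to a soft-optimal policy of the current epoch. For some epoch, the switch loses little reward. The reward collected afterwards is also spread too widely for the adversary to remove. Tracking covers the switched policy without knowing when it switches. Full proofs are in Appendix A.

### 4.2 Computational Complexity

The recursion is depth-first and holds at most $d+1$ annotated trajectories at a time. The next result shows that the degree in Theorem 1 is necessary. Call an instance *binary* if it has finitely many states, two actions, uniform $\mu$, and $w_H=1$.

**Theorem 2.** *Let $k\ge1$ be an integer, $\rho\le(100k)^{-20k}$ and $H\ge10^6k^2$. Suppose a planner achieves $V^\pi\ge V^*-1/10$ on all binary instances. Then on some binary instance it makes at least $H^{k/8}$ calls in expectation before its first action.*

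Fix $q\le1/2$ and any accuracy at most $1/10$. By Theorems 1 and 2, the optimal worst-case number of calls is polynomial in $H$, and as $\rho\to0$ its degree is
$$\Theta\Big(\frac{\log(1/\rho)}{\log\log(1/\rho)}\Big).$$

For rectangular sets, allowing history-dependent models does not change the optimal value (Iyengar 2005). For average error, it changes the complexity.

**Theorem 3.** *Let $H\ge3$ and $\rho\le1/(200H^2)$, and restrict the infimum in (1) to Markov kernels. A planner that is $1/10$-optimal for this objective on all binary instances needs at least $2^H/5$ calls in the worst case.*

At $\rho=1/(200H^2)$, RNR solves the unrestricted binary problem to the same accuracy with $H^{O(\log H/\log\log H)}$ calls.

## 5 Example

Neither a common radius nor KL regularization solves (1), even when $H=1$ and $w_1=1$. Take $\rho\le0.01$ and three actions that lead surely to rewards $1$, $1/2$ and $0$. Let their logging probabilities be $\rho$, $\sqrt\rho$ and $1-\rho-\sqrt\rho$.

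The second action has robust value $(1-\sqrt\rho)/2\ge0.45$. The first has robust value zero, yet RSS prefers it at every common radius below one. A policy proportional to $\mu e^{\lambda r}$ has weights $x^2$, $x$ and $y$, where $x=\sqrt\rho\,e^{\lambda/2}$ and $y\ge0.89$. For every $\lambda$, it plays the second action with probability below $0.35$, so its robust value is below $0.18$. Huang et al. (2025) identify a related weakness of KL regularization for learned rewards.

## 6 Conclusions

An average error bound suffices for near-optimal robust planning on arbitrary state spaces, at a cost polynomial in the horizon. The number of nested lookaheads is determined by the accuracy of the model, and RNR attains the optimal order of the degree.

**Limitations.** The bounds match at fixed accuracy only. We have not determined the optimal dependence on $\epsilon$, our constants are impractical, and we report no experiments. The planner must know $\mu$ and $\rho$. Finally, the problem is tractable because average accuracy justifies only limited departures from $\mu$. Our results do not speed up the rectangular problem solved by RSS.

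## Appendix A: Proofs

Until Lemma 9, the answers are arbitrary measurable functions with error at most $\zeta$. Every policy built by RNR gives positive probability to every action.

### A.1 The Robust Value

**Lemma 1.** *Equation (2) holds, and the maximum is attained at some $\eta\le1/\rho$.*

*Proof.* Given $Y$, define a model that draws the next state from $P^o$, keeps it with probability $Y(h_{t+1})/Y(h_t)$, and otherwise moves to $s_f$. The expected return of $\pi$ in this model is $\langle W_\pi Y\rangle$. Each TV error is at most the probability of replacement, so the expected total error under $\mu$ is at most $\kappa(Y)$.

Conversely, given $P\in\mathcal P_\rho$, let $Y$ be the product along the history of the densities $d(P\wedge P^o)/dP^o$. For every policy, $Y\,d\mathbb P_\pi\le d\mathbb P_{\pi,P}$ on histories of each length. Hence $\langle W_\pi Y\rangle\le\mathbb E_{\pi,P}R$, and
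$$\kappa(Y)=\mathbb E_\mu\sum_{t<H}Y(h_t)\,\mathrm{TV}(P_{h_t,a_t},P^o_{s_t,a_t})\le\rho .$$
This proves the first equality.

The function $v(x)=\inf_{\kappa(Y)\le x}\langle W_\pi Y\rangle$ is convex and nonincreasing on $[0,\infty)$, with values in $[0,1]$. It therefore has a subgradient $-\eta$ at $\rho$ with $0\le\eta\le1/\rho$. For this $\eta$, we have $L_\eta(\pi)\ge v(\rho)+\rho\eta$. The reverse inequality holds for every $\eta\ge0$. ∎

**Lemma 2.** *(a) For policies $\pi,\beta$ and $M\ge1$, some policy $\nu$ satisfies $\min(W_\pi,MW_\beta)\le W_\nu\le MW_\beta$.*

*(b) Some policy $\nu$ satisfies $W_\nu\le C$ and $V^\nu\ge V^*-2\epsilon$.*

*Proof.* (a) Construct $W_\nu$ forward in time, and suppose the bounds hold at $h$. The lower bounds after the next action have $\mu$-average at most $\min(W_\pi,MW_\beta)(h)\le W_\nu(h)$. The upper bounds have average $MW_\beta(h)\ge W_\nu(h)$. Some convex combination of the two has average exactly $W_\nu(h)$, and it defines $\nu(\cdot\mid h)$.

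(b) Take $\pi$ with $V^\pi\ge V^*-\epsilon$, and apply (a) with $\beta=\mu$ and $M=C$. Let $Z(h_t)$ indicate that $W_\pi\le C$ up to time $t$. Ville's inequality gives $\kappa(Z)\le\epsilon\rho$. If $\kappa(Y)\le\rho$, then $Y'=(1-\epsilon)YZ+\epsilon$ has cost at most $\rho$. Thus
$$\langle W_\nu Y\rangle\ge\langle W_\pi YZ\rangle\ge\langle W_\pi Y'\rangle-\epsilon\ge V^\pi-\epsilon .\qquad∎$$

### A.2 The First Phase

The next lemma is a damped Newton step in the variable $e^U$, the variable used for linearly solvable MDPs by Todorov (2006).

**Lemma 3.** *Let $G\ge30$ and $6H^2G(\sup f+G)\zeta\le1$. Two levels turn a $G$-majorant for $f$ into a $(G-\frac12\ln G)$-majorant.*

*Proof.* Let $\Delta\in[0,G]$ denote $Q-Q_f$ on pairs and $U-U_f$ on histories. On both, define
$$M=\mathbb E_{\pi_Q}\Big[\exp\Big(-\sum_{u\ge t}c(h_u,a_u)\Big)\,\Big|\,\cdot\,\Big].$$
We show by backward induction that $M\le1-\Delta/(G+1)$. At time $H$, we have $M=1$ and $\Delta=0$.

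At a pair, $\Delta(h,a)=c+\mathbb E\Delta(h')$. With $x=G+1-\Delta(h,a)\ge1$,
$$M(h,a)=e^{-c}\,\mathbb EM(h')\le\frac{e^{-c}(x+c)}{G+1}\le\frac{x}{G+1}.$$
At a history, $e^{-\Delta(h)}=\sum_a\pi_Q(a\mid h)e^{-\Delta(h,a)}$. Jensen's inequality gives $\Delta(h)\le\sum_a\pi_Q(a\mid h)\Delta(h,a)$. Averaging the bound for pairs completes the induction.

Put $\bar M=(1+GM)/(G+1)$ and $Q^+=Q+\ln\bar M$. The soft value of $Q^+$ is $U+\ln\bar M$. Since $\bar M(h,a)\ge e^{-c}\,\mathbb E\bar M(h')$, its residual satisfies
$$c+\ln\bar M(h,a)-\mathbb E\ln\bar M(h')\ge0 .$$
Moreover,
$$Q^+-Q_f\le G+1-x+\ln\frac{1+x}{G+1}\le G+\ln\frac2{G+1}.$$

One level estimates $c$ within $(\sup f+G)\zeta$, and we clip this estimate at zero. A second level then estimates $M$ within $2H(\sup f+G)\zeta$. This gives $Q^+$ within $1/(3H)$. Adding $2(H-t)/(3H)$ at time $t$ makes all residuals nonnegative, and the result is at most $Q^++1$. Finally, $1+\ln\frac2{G+1}\le-\frac12\ln G$ for $G\ge30$. ∎

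Assume (4) for the rest of this subsection. Together with the definition of $D$, it implies
$$\alpha\ge\max\{32,\ln\tfrac1\epsilon,\ln\tfrac1q\},\qquad K\le\alpha^2,\qquad (K+1)^I\le\epsilon^2e^{\alpha},\qquad b_I\le D^{3/4}. \tag{5}$$

Since $0\le g_k\le1$, the function $Q_{k-1}+\alpha$ is an $(\alpha+30)$-majorant for $f_k$, and its policy is $\pi_k$. Our choice of $\zeta$ meets the hypothesis of Lemma 3. Each application lowers $G$ by at least $\frac14\ln\alpha$ while $G\ge\sqrt\alpha$, and by at least one afterwards. So each $Q_k$ takes $O(\alpha/\ln\alpha)$ levels, and the first phase has depth $O(\epsilon^{-2}D/\ln D)$.

**Lemma 4.** *Within an epoch, let $\sigma_k=\sigma_{f_k}$. For every policy $\nu$ and history $h$,*
$$\mathrm{KL}_h(\sigma_k\|\pi_k)\le\alpha+30,\qquad \mathrm{KL}_h(\sigma_k\|\mu)\le K\alpha,\qquad \mathrm{KL}(\nu\|\pi_k)\le\mathrm{KL}(\nu\|\mu)+K\alpha, \tag{6}$$
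$$\sum_k\mathbb E_{\sigma_k}[g_k\mid h]\ \ge\ \sum_k\mathbb E_\nu[g_k\mid h]-\mathrm{KL}_h(\nu\|\mu)/\alpha . \tag{7}$$

*Proof.* Telescoping $\ln(\pi_Q/\mu)=Q-U$ from $h$ onward gives
$$\mathrm{KL}_h(\nu\|\pi_Q)=U(h)-\mathbb E_\nu[f\mid h]+\mathrm{KL}_h(\nu\|\mu)-\mathbb E_\nu\Big[\sum_{u\ge t}c(h_u,a_u)\,\Big|\,h\Big]. \tag{8}$$
Taking $Q=Q_f$ shows that
$$U_f(h)=\max_\nu\{\mathbb E_\nu[f\mid h]-\mathrm{KL}_h(\nu\|\mu)\},$$
with maximizer $\sigma_f$. Since $U_{f_k}\ge0$ and $f_k\le K\alpha$, the second bound in (6) follows. The first is (8) for the majorant $Q_{k-1}+\alpha$ of $f_k$. The third is (8) for $Q_{k-1}$, whose soft value is at most $(k-1)\alpha+30\le K\alpha$.

For (7), we use the be-the-leader argument (Kalai and Vempala 2005). The variational formula gives $U_{f_k}(h)\le U_{f_{k-1}}(h)+\alpha\,\mathbb E_{\sigma_k}[g_k\mid h]$. Sum over $k$, and bound $U_{f_K}(h)$ from below using $\nu$. ∎

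**Lemma 5.** *Let $\tilde\pi=\mathrm{Track}(\mu,\beta,\pi)$. Then $\tilde\pi\ge e^{-\alpha}\mu$. For every policy $\nu$ and stopping time $\tau$,*
$$\mathrm{KL}(\nu\|\tilde\pi)\le\mathrm{KL}_{<\tau}(\nu\|\beta)+\mathrm{KL}_{\ge\tau}(\nu\|\pi)+2\alpha+e^{-\alpha}\big[\mathrm{KL}(\nu\|\mu)+\mathrm{KL}(\nu\|\beta)+\mathrm{KL}(\nu\|\pi)\big].$$

*Proof.* The first claim holds by construction. Call the three policies $\pi^j$ and the weights $p_t$. Let $v$ be a probability vector with entries at least $e^{-\alpha}$. Bayes' rule and the Pythagorean inequality for relative entropy give
$$\sum_jv_j\ln\frac{\pi^j(a_t\mid h_t)}{\tilde\pi(a_t\mid h_t)}=\mathrm{kl}(v\|p_t)-\mathrm{kl}(v\|p_t')\le\mathrm{kl}(v\|p_t)-\mathrm{kl}(v\|p_{t+1}).$$
The sum over any time interval is therefore at most $\alpha$. Before $\tau$, take $v$ with weight $e^{-\alpha}$ on each of $\mu$ and $\pi$. From $\tau$ on, take weight $e^{-\alpha}$ on each of $\mu$ and $\beta$. Taking expectations under $\nu$ proves the bound. ∎

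**Lemma 6 (cover).** *Some policy $\nu'$ satisfies $W_{\nu'}\le e^{b_I}W_{\beta_I}$ and $V^{\nu'}\ge V^*-7\epsilon$.*

*Proof.* Take $\nu$ from Lemma 2(b), so that $\mathrm{KL}(\nu\|\mu)\le D$. By (3) and (5), the sets $B_i=\{W_{\beta_i}\ge\theta_i\}$ increase with $i$. Since $\langle W_\nu\rangle\le1$, some epoch $i$ satisfies
$$\langle W_\nu\mathbf 1_{B_i\setminus B_{i-1}}\rangle\le\epsilon .$$
Fix this epoch, and write $\beta=\beta_{i-1}$ and $b=b_{i-1}$.

Let $\tau$ be the first time at which $W_\nu>\epsilon^{-1}e^bW_\beta$, or $H$ if there is none. Let $T=\{h_t:t>\tau\}$. Let $\nu_k$ follow $\nu$ before time $\tau$ and $\sigma_k$ from then on. Thus $W_{\nu_k}=W_\nu$ outside $T$.

*Step 1: some switch loses little reward.* On $B_{i-1}$, we have $W_\nu\le C\le e^bW_\beta$. By Ville's inequality,
$$\langle W_\nu\mathbf 1_{T\cap B_{i-1}}\rangle\le e^b\,\mathbb P_\beta(\tau<H)\le\epsilon .$$
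By (3), the complement of $S_k$ lies in $B_i$. Hence $\langle W_\nu\mathbf 1_{T\cap S_k}\rangle\ge\langle W_\nu\mathbf 1_T\rangle-2\epsilon$ for every $k$.

Apply (7) at $h_\tau$ and average under $\nu$. The rewards outside $T$ cancel, and $D/\alpha\le K\epsilon$. So some $k$ satisfies
$$\langle W_{\nu_k}\mathbf 1_{T\cap S_k}\rangle\ge\langle W_\nu\mathbf 1_T\rangle-3\epsilon . \tag{9}$$

*Step 2: $\tilde\pi_k$ covers this switch.* At each history, $\beta$ is a convex combination of $\mu$ and tracking policies, so $\beta\ge e^{-\alpha}q$. One action therefore multiplies $W_\nu/W_\beta$ by at most $e^\alpha/q$. It follows that
$$\mathrm{KL}_{<\tau}(\nu_k\|\beta)\le b+\ln\tfrac1\epsilon+\alpha+\ln\tfrac1q\le b+3\alpha .$$
By (6), $\mathrm{KL}_{\ge\tau}(\nu_k\|\pi_k)\le\alpha+30$ and $\mathrm{KL}(\nu_k\|\mu)\le D+K\alpha$. Using (6) again, and $W_\beta\ge(K+1)^{-I}$, each divergence in the bracket of Lemma 5 is at most $4\alpha^3$. That lemma gives
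$$\mathrm{KL}(\nu_k\|\tilde\pi_k)\le b+6\alpha+31\le8b-1 .$$

For fixed $t$, let $X=\ln(W_{\nu_k}/W_{\tilde\pi_k})(h_t)$. Its negative part satisfies $\mathbb E_{\nu_k}X_-\le\mathbb E_{\nu_k}e^{-X}\le1$, so $\mathbb E_{\nu_k}X_+\le8b$. Define
$$F=\min\big(W_{\nu_k},\,e^{8b/\epsilon}W_{\tilde\pi_k}\big).$$
Markov's inequality gives $\langle W_{\nu_k}-F\rangle\le\epsilon$.

*Step 3: the reward after the switch is robust.* On $S_k$, (5) gives
$$F\le(K+1)e^{-b/\epsilon}C\le\epsilon/\rho .$$
If $\kappa(Y)\le\rho$, then $\langle F\mathbf 1_{S_k}(1-Y)\rangle\le\epsilon$. Using Step 2 and then (9),
$$\begin{aligned}\langle FY\rangle&\ge\langle FY\mathbf 1_{T^c}\rangle+\langle F\mathbf 1_{T\cap S_k}\rangle-\epsilon\\&\ge\langle W_\nu Y\mathbf 1_{T^c}\rangle+\langle W_{\nu_k}\mathbf 1_{T\cap S_k}\rangle-2\epsilon\\&\ge\langle W_\nu Y\rangle-5\epsilon\ \ge\ V^*-7\epsilon .\end{aligned}$$

Finally, $W_{\tilde\pi_k}\le(K+1)^IW_{\beta_I}$, so $F\le\min(W_{\nu_k},e^{b_I}W_{\beta_I})$ by (5). Lemma 2(a) provides a policy $\nu'$ with $F\le W_{\nu'}\le e^{b_I}W_{\beta_I}$, and (2) bounds its robust value. ∎

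### A.3 The Second Phase

The adversary's problem is an optimal stopping problem. The recursion that solves it is that of Goldberg and Chen (2018). We include the argument to account for inexact answers.

**Lemma 7.** *For a positive policy $\pi$ and $\eta\ge0$, $O(1/\epsilon)$ levels produce a survival process $Y$ and a number $\hat L$, available at $h_0$, such that*
$$\hat L-\epsilon\le L_\eta(\pi)\le\langle W_\pi Y\rangle+\eta\kappa(Y)\le\hat L+\epsilon .$$

*Proof.* Put $h_{H+1}=h_H$, $Z_{H+1}=R$, and
$$Z_t=\sum_{1\le u<t}w_u\,r(s_u)+\eta/W_\pi(h_t)\qquad(1\le t\le H).$$
Survival processes correspond to randomized stopping times $\tau\in\{1,\dots,H+1\}$ through $Y(h_t)=\mathbb P(\tau>t\mid h_t)$. A change of measure gives $\langle W_\pi Y\rangle+\eta\kappa(Y)=\mathbb E_\pi Z_\tau$.

Let $J=\lceil2/\epsilon\rceil$ and $Z^1=Z$. For $j\le J$, put $N^j=\min_tZ^j_t\in[0,1]$. One level gives an estimate $M^j_t$ of $\mathbb E_\pi[N^j\mid h_t]$, which we take exact for $t\ge H$. Clip it to $[0,Z^j_t]$, which does not increase its error. Set $Z^{j+1}=Z^j-M^j$.

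The $N^j$ are nonincreasing in $j$, and $\sum_{j\le J}N^j=R-Z^{J+1}_{H+1}\le1$. Hence every trajectory has a first time $\hat\tau$ with $Z^{J+1}_{\hat\tau}\le1/J$. For every $\tau$, optional stopping gives
$$\Big|\mathbb E_\pi Z_\tau-\mathbb E_\pi Z^{J+1}_\tau-\sum_{j\le J}\mathbb E_\pi N^j\Big|\le J\zeta .$$
Let $\hat L$ be the estimate of $\sum_j\mathbb E_\pi N^j$ formed from the answers at $h_0$, and let $Y$ correspond to $\hat\tau$. The claim follows from $Z^{J+1}\ge0$ and $2J\zeta\le\epsilon/2$. ∎

**Lemma 8.** *The second phase has depth $O(b/\epsilon^4)$. Its output has robust value at least $V^\nu-5\epsilon$ for every $\nu$ with $W_\nu\le e^bW_\beta$.*

*Proof.* The depth bound follows from Lemma 7. Consider one update, and let $\Phi=\mathbb E_\pi[1+\epsilon g\mid\cdot\,]\ge1$. By the accuracy of the answers and Jensen's inequality,
$$\ln\frac{\pi^+(a\mid h)}{\pi(a\mid h)}\ge\ln\frac{\Phi(h,a)}{\Phi(h)}-2\zeta\ge\mathbb E[\ln\Phi(h')\mid h,a]-\ln\Phi(h)-2\zeta .$$
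Summing along a trajectory of $\nu$ gives
$$\begin{aligned}\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu\|\pi^+)&\ge\mathbb E_\nu\ln(1+\epsilon g)-\ln(1+\epsilon\,\mathbb E_\pi g)-2H\zeta\\&\ge\epsilon(\mathbb E_\nu g-\mathbb E_\pi g)-\epsilon^2 .\end{aligned}$$
The initial divergence is at most $b$. So for each $\eta$, some iteration has $\langle W_\pi Y\rangle\ge\langle W_\nu Y\rangle-2\epsilon$. At that iteration, Lemma 7 gives $\hat L\ge L_\eta(\nu)-3\epsilon$.

Round the optimal multiplier of $\nu$ up to the grid. Since $L_\eta$ is nondecreasing in $\eta$, this loses at most $\epsilon$ in (2). The highest score is therefore at least $V^\nu-4\epsilon$. By (2) and Lemma 7, every recorded policy has robust value at least its score minus $\epsilon$. ∎

### A.4 Sampling and the Upper Bound

**Lemma 9.** *Suppose a scheme of depth $d$ is $\epsilon'$-optimal in every instance, for all $\zeta$-accurate answers. If*
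$$2HdA(1+nAH)^de^{-2n\zeta^2}\le\epsilon,$$
*then Algorithm 1 executes an $(\epsilon'+\epsilon)$-optimal policy with at most $(1+nAH)^d$ calls per decision.*

*Proof.* The cost $c_j$ of Annotate$(\cdot,j)$ satisfies $c_j\le c_{j-1}+nAH(1+c_{j-1})$. Thus $1+c_d\le(1+nAH)^d$, and an episode computes at most $HdA(1+nAH)^d$ averages.

Attach fresh independent uniform seeds $\xi^1,\dots,\xi^d$ to each visited state. Let $\xi^j$ generate the level-$j$ rollouts launched there, including the seeds of the states they visit. In this enlarged MDP, every average is a measurable function of the history. The fail state becomes an absorbing set of zero-reward states, which does not affect Lemma 1.

Define *ideal* answers by induction on the level. Compute each average using ideal lower-level answers, and replace it by the exact conditional expectation if its error exceeds $\zeta$. Levels below $j$ do not use $\xi^j$. Each level-$j$ average is therefore over $n$ conditionally independent variables with the correct mean. By Hoeffding's inequality, it is replaced with probability at most $2e^{-2n\zeta^2}$.

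Ideal answers are always accurate. For each value of the initial seeds, the ideal policy is thus $\epsilon'$-optimal in the enlarged MDP. The optimal robust value there is at least $V^*$: for a policy that ignores the seeds, one can average $Y$ over them in (2).

Each $P\in\mathcal P_\rho$, with independent seeds attached, belongs to the enlarged uncertainty set. So the ideal policy earns at least $V^*-\epsilon'$ under $P$. The actual planner agrees with it unless one of the episode's averages is replaced, which has probability at most $\epsilon$. ∎

**Proof of Theorem 1.** If (4) holds, Lemmas 6 and 8 show that the scheme is $12\epsilon$-optimal. Its depth is $O(\epsilon^{-2}D/\ln D+\epsilon^{-4}D^{3/4})$.

If (4) fails, then $\ln D=O(\epsilon^{-2})$. Lemmas 2(b) and 8 show that the scheme is $7\epsilon$-optimal, and its depth is $O(\epsilon^{-4}D)=O(\epsilon^{-6}D/\ln D)$.

In both cases, Lemma 9 applies with $n$ polynomial in $A$, $H$, $D$ and $1/\epsilon$. ∎

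### A.5 Lower Bounds

**Proof of Theorem 2.** Let $\ell=\lfloor(H-2)/k\rfloor$, $u=\sqrt{2\ln(100k)}$ and $\Lambda=1/(u\sqrt\ell)$. The hypothesis on $H$ gives $\ell\ge500\sqrt H\ge9u^2$. Put $\phi(x)=\min\{1,(\Lambda x-1)_+\}$.

*Construction.* We define blocks, each with a rank and a hidden type in $\{0,1\}$. A block of rank $0$ moves in one step to an absorbing goal of reward one if its type is $1$, and to $s_f$ otherwise.

A block of rank $j\ge1$ lasts $\ell$ steps, and its states record the history. At each step, the agent chooses $a\in\{\pm1\}$ and the environment draws a fair sign $z$. Each state $h$ has an independent hidden fair sign $\vartheta(h)$. The step has a hidden score, equal to $\vartheta(h)a$ in type $1$ and $\vartheta(h)z$ in type $0$.

Each of the $4^\ell$ endpoints starts a child block of rank $j-1$. The children's types are drawn independently, once and for all. A child has type $1$ with probability $\phi(X)$, where $X$ is the total score of the path to it.

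The two actions at $s_0$ lead to blocks of rank $k$ with opposite types, in random order. Only transitions in rank-$0$ blocks depend on the hidden variables.

*Values.* The following bounds hold for every realization of the hidden variables. In a type-$0$ block, the scores are independent fair signs under any policy. By Hoeffding's inequality, the child has type $0$ except with probability at most $e^{-u^2/2}=1/(100k)$. The wrong first action therefore has nominal value at most $0.01$.

Let $\nu$ take the right first action and then play $\vartheta(h)$ with probability $\frac12(1+3u/\sqrt\ell)$ in blocks of positive rank. Elsewhere it follows $\mu$. In a type-$1$ block, $X\ge2u\sqrt\ell$ except with probability at most $1/(100k)$. So $\nu$ has nominal value at least $0.99$. Also,
$$\mathbb E_\mu W_\nu(h_H)^2=2(1+9u^2/\ell)^{k\ell}\le2(100k)^{18k}.$$
By (2) and Cauchy–Schwarz, the adversary removes at most $(\rho\,\mathbb E_\mu W_\nu^2)^{1/2}\le0.02$. Thus $V^*\ge0.97$, and the planner must choose the right first action with probability at least $0.86$.

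*Deferred sampling.* We generate the types only when they are requested. A simulator call in a rank-$0$ block requests that block's type from its parent. Answers are remembered.

To answer a new request, a block follows the path to the child. At each state $h$ visited for the first time, with outgoing pair $(a,z)$, it draws a fair sign $x$ and sets $\vartheta^1(h)=xa$ and $\vartheta^0(h)=xz$. These are its hidden signs under the two possible types. It computes the corresponding total scores $X^1$ and $X^0$, and draws a uniform $\omega\in[0,1]$.

If $\mathbf 1\{\omega<\phi(X^1)\}$ and $\mathbf 1\{\omega<\phi(X^0)\}$ agree, the block returns their common value. Otherwise it requests its own type and returns the corresponding indicator.

For either type, the signs used are fresh and uniform, so this procedure is exact against any adaptive sequence of requests. Substituting it one rank at a time, from $1$ to $k$, preserves the joint law of the planner's transcript and the top types.

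*Counting requests.* The two scores agree on the first edge explored from each state. After $i$ distinct requests, the explored tree has $i$ leaves, and hence only $i-1$ other edges. So $|X^1-X^0|\le2(i-1)$, and the $i$-th request causes a disagreement with conditional probability at most $2(i-1)\Lambda$.

Suppose a block receives a random number $N$ of requests. It requests its own type with probability at most
$$\mathbb E\sum_{i\le\min(N,\Lambda^{-1/2})}2(i-1)\Lambda+\mathbb P(N>\Lambda^{-1/2})\le2\sqrt\Lambda\;\mathbb EN .$$
Let $N_j$ count the rank-$j$ types requested before the first action. Summing over blocks gives $\mathbb EN_j\le2\sqrt\Lambda\,\mathbb EN_{j-1}$.

Until a top type is requested, the run is independent of the right action. Hence $0.86\le\frac12+\mathbb EN_k$. The expected number of calls is therefore at least
$$\mathbb EN_0\ge0.36\,(u^2\ell/16)^{k/4}\ge H^{k/8}.$$
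Some realization of the instance attains at least this average. ∎

**Proof of Theorem 3.** Take layers $t=1,\dots,H-1$ of $2m$ states each. A hidden random half of each layer is *live*, and the rest is *dead*. Every layer state, and $s_0$, has an independent uniformly random *key* action.

The key at a live state leads to a uniform live state in the next layer, or to a goal of reward one from the last layer. Every other pair leads to a uniform dead state in the next layer, or to $s_f$ from the last layer. With probability $1/2$, the state $s_0$ behaves as a live state of layer $0$. Otherwise it enters a visible corridor that reaches a uniform live state of layer $t$ at time $t$, where $t$ is uniform on $\{2,\dots,H-1\}$.

The policy that always plays the key has nominal value one. Because of the corridors, it visits each state-action pair at most $4H$ times as often as $\mu$ does.

Let $P\in\mathcal P_\rho$ be Markov. The trajectory laws of $\mu$ under $P$ and $P^o$ are within $\rho$ in TV. So the expected total error along nominal trajectories is at most $(H+1)\rho$ under $\mu$, and at most $4H(H+1)\rho\le0.04$ under the key policy. The optimal robust value is therefore at least $0.96$. A wrong first action has nominal value at most $1/2$, so the planner must play the key at $s_0$ with probability at least $0.72$.

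Suppose it makes at most $N$ calls. Up to a TV error $O(N^2/m)$, every sampled layer state has a fresh uniformly random label, and unseen states named by the planner are live independently with probability $1/2$. Couple the run with one in which $s_0$ behaves as a dead state instead of a live one. The runs agree until the planner completes a chain of $H$ calls from $s_0$ through all layers, using the key every time.

The second run is independent of the keys on such chains, including the key at $s_0$, and it contains at most $N$ complete chains. Therefore
$$0.72\le\tfrac12+N2^{-H}+O(N^2/m).$$
Letting $m\to\infty$ gives $N\ge2^H/5$. ∎
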